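# The price of depth in cascaded Hebbians: ruler-sequence learning rates are order-optimal among non-increasing schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the almost sure convergence of Hebbian learning deteriorates when $N$ layers are cascaded and trained simultaneously. The layers are finite-dimensional, the samples are i.i.d., the mean couplings are non-expansive, and the noises of different layers are uncorrelated and of unit size. We study the worst-case constant $\Lambda$ in the law of the iterated logarithm for the largest error among the layers.

Over all deterministic learning rates that are non-increasing in time, the least value of $\Lambda^2$ has order $N\log^2N/\log\log N$. This order is attained when the averaging windows of the layers follow the ruler sequence $1,2,1,4,1,2,1,8,\dots$, whereas the best common rate of type $c/t$ gives order $N^{3/2}$. If each layer may combine finitely many traces with rates of this type, the optimum is asymptotic to $N\log^2N/(2\pi^2\log\log N)$. For arbitrary deterministic rates we prove a lower bound that is weaker by a factor $\sqrt{\log N}$. The results are applied to synchronous finite-horizon Q-learning with bounded one-step variance.

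## 1 Introduction

Stochastic approximation procedures that feed one another have been analysed by many authors, among them Szepesvári (Szepesvári, 1996), Konda and Tsitsiklis (Konda and Tsitsiklis, 2004), Mokkadem and Pelletier (Mokkadem and Pelletier, 2006), Yang et al. (Yang et al., 2019), and Shen and Chen (Shen and Chen, 2022).

The simplest such system is a cascade of Hebbian layers. Given samples $z_1,z_2,\dots$ and learning rates $\alpha^k_t\in[0,1]$, the weights of layer $k$ are updated by
$$v^k_{t+1}=(1-\alpha^k_t)v^k_t+\alpha^k_tF_k(z_t,v^{k-1}_t),\qquad 1\le k\le N,\quad t\ge1, \tag{1}$$
where $v^0_t=v^0_*$ is constant. Szepesvári showed that attaching a Hebbian layer to a convergent algorithm preserves the order of convergence. In particular, it preserves the almost sure rate $\mathcal O(\sqrt{\log\log t/t})$. (His equation (8) has a small $o$, which should be read as $\mathcal O$.)

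Here we ask how far this absence of deterioration extends to the constant in the rate. Suppose that each layer merely adds independent unit noise to its input. If the samples are stored and the layers are trained one after another, the squared constant is $N$. We show that no deterministic learning rates let the simultaneous rule (1) reach this order, and we find the best order among non-increasing rates. It is reached by interleaving slow and fast layers on all dyadic scales.

The closest result on depth that we know of is that of Shen and Chen. They obtain a mean square error of $\mathcal O(1/t)$ for $N$ coupled recursions. Their recursions are more general than (1), but they assume smoothness, leave the polynomial dependence on $N$ unspecified, and give no lower bound in that theorem.

Related questions arise for chains of linear filters. Independent noises passing through identical stages accumulate with a fourth-root law, both in repeater lines (DeLange, 1958) and in vehicle formations (Lin et al., 2012). The latter work also finds, for a different cost, that spatially varying gains help. From the theory of vehicle strings we borrow the use of Bode-type logarithmic integrals (Seiler et al., 2004, Middleton and Braslavsky, 2010). Step sizes governed by the dyadic valuation occur in (Altschuler and Parrilo, 2023), where they are indexed by time and accelerate deterministic gradient descent. We know of no earlier result that optimises the dependence on depth over the learning rates.

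Section 2 states and discusses the results, and Section 3 applies them to Q-learning. The proofs are collected in the Appendix.

## 2 Results

Each $v^k_t$ lies in a finite-dimensional real normed space. The samples are i.i.d. and the initial weights are arbitrary fixed vectors. Put
$$f_k(u)=\mathbf E F_k(z_1,u),\qquad v^k_*=f_k(v^{k-1}_*),\qquad \xi^k_t=F_k(z_t,v^{k-1}_*)-v^k_*.$$
The cascade is *admissible* if the following hold.

* **(A1)** $\|f_k(u)-v^k_*\|\le\|u-v^{k-1}_*\|$ for all $k$ and $u$.
* **(A2)** For some finite $K$ and all $k$ and $u$, $\ \mathbf E\|F_k(z_1,u)-F_k(z_1,v^{k-1}_*)\|^2\le K^2\|u-v^{k-1}_*\|^2$.
* **(A3)** $\mathbf E\big(\sum_k\varphi_k(\xi^k_1)\big)^2\le\sum_k\|\varphi_k\|^2$ for all linear functionals $\varphi_1,\dots,\varphi_N$.

No differentiability is assumed. Condition (A3) holds if the noises of different layers are uncorrelated and each has variance at most one along every functional of norm one. Other noise levels are handled by rescaling.

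All our lower bounds use the *additive cascade*. Its weights are scalars, $v^0_*=0$, and $F_k(z,u)=u+z^k$, where $z$ is a standard Gaussian vector in $\mathbf R^N$.

A *schedule* is a deterministic array $(\alpha^k_t)$ with entries in $[0,1]$. Let $b_t=\sqrt{2\log\log t/t}$, with $b_1=b_2=1$. The constant $\Lambda$ of a schedule is the least $\lambda\in[0,\infty]$ such that
$$\limsup_{t\to\infty}\ \max_{k\le N}\frac{\|v^k_t-v^k_*\|}{b_t}\le\lambda\quad\text{almost surely}$$
for all admissible cascades and initial weights. The limit in $t$ is therefore taken before $N$ grows.

A schedule is *harmonic*, with gains $c_k>1/2$, if
$$\alpha^k_t=\frac{c_k}{t+c_k-1}. \tag{2}$$
We call $\tau_k=1/(c_k-1/2)$ the *window* of layer $k$. When small, it is roughly the fraction of the past over which the layer averages.

Let $2^{\nu(k)}$ be the largest power of two dividing $k$. The *ruler schedule* is the harmonic schedule with
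$$\tau_k=\theta\,2^{\nu(k)},\qquad \theta=\frac{\log\log N-\log\log\log N}{N(1+\frac12\log_2N)}. \tag{3}$$
Finally, put
$$R_N=\frac{N\log^2N}{\log\log N}.$$
Logarithms are natural unless marked. Throughout, $N$ exceeds an absolute constant, and $\eta$ denotes a positive absolute constant whose value may change from line to line.

**THEOREM 2.1**

1. *The ruler schedule has $\Lambda^2\le(1+o(1))R_N/(2\log2)$ as $N\to\infty$.*
2. *If $\alpha^k_t$ is non-increasing in $t$ for each $k$, then $\Lambda^2\ge\eta R_N$.*
3. *Every schedule has $\Lambda^2\ge\eta R_N/\sqrt{\log N}$.*

The ruler schedule is non-increasing in time, so parts 1 and 2 determine the optimal order in that class. Part 3 shows that $\Lambda^2/N\to\infty$ whatever schedules are used. We do not know whether part 2 holds without monotonicity.

The ruler balances two effects. A block of consecutive layers filters out noise at least as well as its widest window does, but it also amplifies noise by a factor of up to $\exp\sum_k\tau_k$. The ruler places a window of order $\theta\ell$ or more in every block of length $\ell$, while keeping the sum of the windows small. Harmonic schedules that are ordered by depth lose a power of $N$.

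**THEOREM 2.2** *A harmonic schedule with equal gains has $\Lambda^2\ge N^{3/2}/12$, and the common gain $N+1$ gives $\Lambda^2\le5N^{3/2}$. A harmonic schedule whose gains are monotone in $k$, in either direction, has $\Lambda^2\ge\eta N^{3/2}/\log N$.*

One may also place several time scales inside each layer, as in models of synaptic memory (Benna and Fusi, 2016). In a *bank*, layer $k$ keeps finitely many traces $v^{k,j}_t$. Each is trained by (1) and (2), with its own gain $c_{kj}>1/2$, on the common signal $F_k(z_t,v^{k-1}_t)$. The weight of the layer is
$$v^k_t=\sum_j\beta_{kj}v^{k,j}_t,\qquad \sum_j\beta_{kj}=1,$$
with fixed real coefficients. The constant $\Lambda$ is defined as before.

**THEOREM 2.3** *As $N\to\infty$, the infimum of $\Lambda^2$ over all banks is*
$$(1+o(1))\,\frac{N\log^2N}{2\pi^2\log\log N}.$$
*The same holds if the coefficients must be non-negative.*

Thus any number of traces can improve on the ruler's $\Lambda$ by a factor of at most $\pi/\sqrt{\log2}+o(1)$, which is less than $3.8$ for large $N$.

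These results concern the weights on which the cascade runs, in all its layers. An extra averaged copy that is never passed on (Polyak and Juditsky, 1992) can be more accurate. For example, with the common gain $N+1$, Lemma A.1 and (6) below bound the constant of a running mean of any layer by $\sqrt{eN+1}$.

## 3 Application: learning rates for finite-horizon Q-learning

Finite-horizon Q-learning is a cascade of Hebbians with one layer per stage. Its couplings need not be differentiable at the solution, since optimal actions may be tied.

### 3.1 Preliminaries

Consider a Markovian decision problem with finitely many states and actions and with horizon $N$. Index the stages by the number $k$ of steps remaining. Action $a$ in state $x$ at stage $k$ produces a random reward $r$ and a next state $x'$. The optimal values satisfy $Q^0_*=0$ and
$$Q^k_*(x,a)=\mathbf E\big[r+\max_{a'}Q^{k-1}_*(x',a')\big].$$
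Let $\mathcal M(N,\sigma)$ be the class of problems in which the bracketed variable has variance at most $\sigma^2$ for all $k,x,a$.

### 3.2 Q-learning with ruler rates

**Algorithm 1.** Take $\theta$ from (3) and set $c_k=\frac12+2^{-\nu(k)}/\theta$ and $Q^0_t=0$. For $t=1,2,\dots$:

1. Draw a fresh pair $(r,x')$ for every $(k,x,a)$, independently for different stages.
2. Set $\alpha^k_t=c_k/(t+c_k-1)$.
3. For every $(k,x,a)$ set
$$Q^k_{t+1}(x,a)=(1-\alpha^k_t)Q^k_t(x,a)+\alpha^k_t\big(r+\max_{a'}Q^{k-1}_t(x',a')\big).$$

Only Step 2 differs from ordinary synchronous Q-learning.

### 3.3 Convergence properties

In the maximum norm, (A1) holds and (A2) holds with $K=1$. A functional $\varphi$ of the noise of one stage has standard deviation at most $\sigma\|\varphi\|_1$. Since the stages are sampled independently, (A3) holds after division by $\sigma$. The additive cascade is the problem with one state, one action and Gaussian rewards.

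Section 2 therefore applies to the worst-case almost sure bound on
$$\limsup_{t\to\infty}\ \max_k\|Q^k_t-Q^k_*\|_\infty/b_t,$$
the worst case being over $\mathcal M(N,\sigma)$ and the initial tables. The widely used rate $(N+1)/(N+t)$ (Jin et al., 2018) is harmonic with common gain $N+1$, so its bound has order $\sigma N^{3/4}$. Algorithm 1 achieves order
$$\sigma\sqrt N\,\frac{\log N}{\sqrt{\log\log N}},$$
and no deterministic stage-dependent rates that are non-increasing in time improve this order. These statements are asymptotic in $t$. They make no claim about finite-sample complexity, for which see (Li et al., 2024).

## Appendix

We first express $\Lambda$ through transfer functions and deduce the results on harmonic schedules and banks. We then treat general schedules by following the samples backwards through the layers.

A harmonic schedule is a bank with one trace per layer. For any bank define
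$$\kappa_k(y)=\sum_j\beta_{kj}c_{kj}y^{c_{kj}-1},\qquad G_k(\zeta)=\int_0^1\kappa_k(y)y^{\zeta-1/2}dy=\sum_j\frac{\beta_{kj}c_{kj}}{\zeta+c_{kj}-1/2}.$$
Note that $G_k(1/2)=1$. Write $\|G\|_2^2=\frac1{2\pi}\int_{\mathbf R}|G(i\omega)|^2d\omega$ and
$$V_m=\sum_{k=1}^m\|G_k\cdots G_m\|_2^2.$$

We use Strassen's law (Strassen, 1964; see Philipp, 1979, for vectors). Let $M_t$ be the partial sums of i.i.d. centred vectors in $\mathbf R^d$ with covariance $\Sigma$. Almost surely the functions $x\mapsto M_{\lfloor xt\rfloor}/(tb_t)$ on $[0,1]$ are relatively compact in the uniform norm. Their limit points are exactly the functions $H(x)=\int_0^xh$ with $h=\Sigma^{1/2}g$ and $\int_0^1|g|^2\le1$.

**LEMMA A.1** *If all $\beta_{kj}\ge0$, then every admissible cascade satisfies*
$$\limsup_t\|v^m_t-v^m_*\|/b_t\le\sqrt{V_m}\quad\text{almost surely.}$$
*For the additive cascade equality holds, whatever the signs of the $\beta_{kj}$. Hence $\Lambda^2\ge\max_mV_m$, with equality for non-negative coefficients.*

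*Proof.* Put $e^k_t=v^k_t-v^k_*$ and $\tilde\xi^k_t=F_k(z_t,v^{k-1}_t)-f_k(v^{k-1}_t)$. The first learning rate in (2) is one, so for $t\ge2$
$$e^k_t=\sum_{s=1}^{t-1}a_k(t,s)\big(f_k(v^{k-1}_s)-v^k_*+\tilde\xi^k_s\big). \tag{4}$$
Here $a_k$ is the combination, with coefficients $\beta_{kj}$, of the weights of the traces. For a trace with gain $c$ these weights are
$$a(t,s)=c\,\frac{\Gamma(s+c-1)\Gamma(t-1)}{\Gamma(s)\Gamma(t+c-1)}.$$
Let $c_0>1/2$ be the smallest gain. Then $t|a_k(t,s)|\le C(s/t)^{c_0-1}$, and $t\,a_k(t,s)\to\kappa_k(y)$ when $t\to\infty$ and $s/t\to y>0$. In this proof constants may depend on the cascade and the bank.

Apply Minkowski's inequality and (A1) to the first part of (4). Apply (A2) and orthogonality, in an equivalent Euclidean norm, to the martingale part. Induction on $k$ gives $\mathbf E\|e^k_t\|^2=\mathcal O(1/t)$.

By (A2), the martingale differences $\tilde\xi^k_t-\xi^k_t$ then have second moments $\mathcal O(1/t)$. So $\sum_t t^{-1/2}(\tilde\xi^k_t-\xi^k_t)$ converges almost surely, and by Kronecker's lemma the partial sums of these differences are $o(\sqrt t)$. Strassen's law therefore holds for $M_t=\sum_{s\le t}(\tilde\xi^1_s,\dots,\tilde\xi^N_s)$, with $\Sigma$ the covariance of $(\xi^1_1,\dots,\xi^N_1)$.

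Let $h=(h_1,\dots,h_N)=\Sigma^{1/2}g$. Choose functionals with $\varphi_k(h_k)=\|h_k\|^2=\|\varphi_k\|^2$. Then (A3) gives $\sum_k\|h_k\|^2\le|g|^2$ pointwise. Hence every limit point satisfies
$$\sum_k\int_0^1\|h_k\|^2\le1. \tag{5}$$

Fix a sample path on which Strassen's law holds. For one trace, summation by parts gives
$$\sum_{s<t}a(t,s)\tilde\xi^k_s=a(t,t-1)M^k_{t-1}-(c-1)\sum_{s\le t-2}a(t,s)\frac{M^k_s}{s}.$$
Since $M_s/s=\mathcal O(b_s)$ and $b_s\le Cb_t\sqrt{t/s}$, this is $\mathcal O(b_t)$. By (4) and induction, $e^k_t=\mathcal O(b_t)$ too. These bounds give an integrable majorant $Cy^{c_0-3/2}$ for the limits below.

Let $t_n\to\infty$ be a sequence along which the rescaled sums converge to $H$. Take $t=\lceil xt_n\rceil$ in the last display, with $0<x\le1$, and divide by $b_{t_n}$. The limit is
$$\frac{cH_k(x)}x-(c-1)\int_0^1cy^{c-1}\frac{H_k(xy)}{xy}dy=\int_0^1cy^{c-1}h_k(xy)\,dy.$$
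Let $\varepsilon_k(x)=\limsup_n\|e^k_{\lceil xt_n\rceil}\|/b_{t_n}$. For non-negative coefficients, (4), (A1) and Fatou's lemma yield
$$\varepsilon_k(x)\le\int_0^1\kappa_k(y)\big(\varepsilon_{k-1}(xy)+\|h_k(xy)\|\big)dy.$$
Iterating, $\varepsilon_m(1)\le\sum_{k\le m}\int_0^1\kappa_{k,m}\|h_k\|$, where $\kappa_{k,m}$ is the multiplicative convolution of $\kappa_k,\dots,\kappa_m$.

Plancherel's identity in the variable $-\log y$ gives $\int_0^1\kappa_{k,m}^2=\|G_k\cdots G_m\|_2^2$. So (5) and the Cauchy–Schwarz inequality give $\varepsilon_m(1)\le\sqrt{V_m}$. Relative compactness completes the upper bound.

In the additive cascade (4) is linear and $\Sigma=I$. Dominated convergence gives $e^m_{t_n}/b_{t_n}\to\sum_{k\le m}\int\kappa_{k,m}h_k$ for coefficients of any sign. The limit point with $h_k=\kappa_{k,m}/\sqrt{V_m}$ for $k\le m$, and $h_k=0$ otherwise, attains $\sqrt{V_m}$. $\square$

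With one trace, $G_k(\zeta)=(1+\tau_k/2)/(1+\tau_k\zeta)$. Let $B$ be a block of consecutive layers, $G_B=\prod_{k\in B}G_k$ and $r_B^2=\sum_{k\in B}\tau_k^2$. Then
$$\frac{\prod_{k\in B}(1+\tau_k/2)^2}{8r_B}\le\|G_B\|_2^2\le\frac{\exp\sum_{k\in B}\tau_k}{2r_B}. \tag{6}$$
The upper bound follows from $\prod(1+\tau_k^2\omega^2)\ge1+r_B^2\omega^2$. For the lower bound, $\prod(1+\tau_k\zeta)^{-1}$ is the Laplace transform of a probability density with variance $r_B^2$. By Chebyshev's inequality, this density has mass at least $3/4$ on an interval of length $4r_B$. Its squared $L^2$ norm is thus at least $9/(64r_B)$.

*Proof of Theorem 2.1, part 1.* Let $\gamma=\log\log N-\log\log\log N$. A block $B$ of length $\ell$ contains a multiple of $2^{\lfloor\log_2\ell\rfloor}$, so $r_B\ge\theta\ell/2$. Also $2^{\nu(k)}=1+\sum_{j\ge1:\,2^j\mid k}2^{j-1}$, which gives
$$\sum_{k\in B}\tau_k\le\theta\Big(\ell+\sum_{j=1}^{\lfloor\log_2N\rfloor}2^{j-1}\big(\ell2^{-j}+1\big)\Big)\le\frac{\gamma\ell}N+\theta N.$$
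By (6) and the inequality $e^{\gamma x}\le1+xe^\gamma$ for $0\le x\le1$,
$$V_m\le\frac{e^{\theta N}}\theta\sum_{\ell=1}^N\frac{e^{\gamma\ell/N}}\ell\le\frac{e^{\theta N}}\theta\,(1+\log N+e^\gamma).$$
Since $\theta N\to0$ and $e^\gamma=o(\log N)$, the right side is $(1+o(1))R_N/(2\log2)$. $\square$

*Proof of Theorem 2.2.* For equal windows $\tau$ we have $(1+\tau/2)^{2\ell}\ge\ell\tau$. So (6) gives $V_N\ge\sum_{\ell\le N}\sqrt\ell/8\ge N^{3/2}/12$. For $\tau=1/(N+1/2)$ it gives $V_m\le\sum_{\ell\le N}e/(2\tau\sqrt\ell)\le5N^{3/2}$.

For monotone gains let $\tau$ be the window of layer $\lceil N/2\rceil$. Some block of at least $N/2$ layers has all windows at most $\tau$. Summing (6) over its terminal sub-blocks gives $\max_mV_m\ge\sqrt{N/2}/(8\tau)$.

Another block $B$ of at least $N/2$ layers has all windows at least $\tau$. Since $r_B\le\sum_B\tau_k\le2\prod_B(1+\tau_k/2)$, it gives $\max_mV_m\ge(1+\tau/2)^{N/2}/16$. Use the first estimate if $\tau\le8\log N/N$, and the second otherwise. $\square$

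The next two lemmas, together with Lemma A.1, prove Theorem 2.3.

**LEMMA A.2** *Uniformly over all banks, $V:=\max_mV_m\ge(1-o(1))R_N/(2\pi^2)$.*

*Proof.* We may assume $V\le N\log^2N$. Let $W_m(\omega)=\sum_{k\le m}|G_k\cdots G_m(i\omega)|^2$ and $W_0=0$. Then
$$W_{m+1}=|G_{m+1}|^2(1+W_m),\qquad \frac1{2\pi}\int W_m\,d\omega\le V.$$
Let $d\mu=d\omega/(2\pi(\omega^2+1/4))$, the harmonic measure of the right half-plane at $1/2$. Each $G_k$ is bounded and analytic there, and $G_k(1/2)=1$. Subharmonicity gives $\int\log|G_k(i\omega)|\,d\mu\ge0$.

The integrals $I_m=\int\log W_m\,d\mu$, $m\ge1$, are finite because $W_m$ is a non-zero rational function. They satisfy
$$I_{m+1}\ge\int\log(1+W_m)\,d\mu. \tag{7}$$
In particular $I_1\ge0$. Convexity of $x\mapsto\log(1+e^x)$ then gives $I_m\ge\log m$ by induction. In the other direction, $I_N\le\log\int W_N\,d\mu\le\log4V$.

Now use (7), the inequality $\log(1+1/W)\ge1/(1+W)$, and Cauchy–Schwarz:
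$$I_{m+1}-I_m\ge\int\frac{d\mu}{1+W_m}\ge\frac{\Big(\frac1{2\pi}\int_{-N}^N(\omega^2+1/4)^{-1/2}d\omega\Big)^2}{\frac1{2\pi}\int_{-N}^N(1+W_m)\,d\omega}\ge\frac{\log^2N}{\pi^2(V+N)}.$$
Sum over $n\le m<N$, where $n=\lceil N/\log\log N\rceil$. This gives
$$\frac{(N-n)\log^2N}{\pi^2(V+N)}\le\log\frac{4V}n\le(2+o(1))\log\log N.$$
Since $N=o(R_N)$, the claim follows. $\square$

**LEMMA A.3** *For each fixed $0<\epsilon<1$ there are banks with non-negative coefficients and $\max_mV_m\le(1+o(1))R_N/(2\pi^2(1-\epsilon))$.*

*Proof.* In this proof let $\theta=(2-2\epsilon)\log\log N/(N\log N)$ and $\gamma=(2-\epsilon)\log\log N$. The density $\theta/(\theta+x)^2$ on $(0,\infty)$ has Laplace transform
$$P(\zeta)=\int_0^\infty\frac r{r+\zeta}\,\theta e^{-\theta r}dr.$$
Thus $G=P/P(1/2)$ is a probability mixture of the transfer functions of traces with gains $r+1/2$.

The map $r\mapsto r/(r+i\omega)$ is continuous into $L^2\cap L^\infty$, with norm $\mathcal O(1+\sqrt r)$. So finite probability mixtures approximate $G$ in that space. For fixed $N$ the $V_m$ are continuous under this approximation, and we may work with $G$ itself.

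Give a single trace of gain one to the layers whose index is a multiple of $\lceil N/4\rceil$. There are at most four such *special* layers. Their transfer function has $L^2$ norm 1 and supremum 2. Use $G$ in all other layers.

Integration by parts gives
$$1-P(1/2)=\frac12\int_0^\infty e^{-x/2}\frac\theta{\theta+x}dx\sim\frac\theta2\log\frac1\theta.$$
Hence $P(1/2)^{-2}\le e^{\gamma/N}$ for large $N$. Since $|P(i\omega)|\le1$, a block containing a special layer has $\|G_B\|_2^2\le4^3e^\gamma$. Such blocks contribute at most $64Ne^\gamma=o(R_N)$ to $V_m$.

For the other blocks write $P(i\omega)=\chi(\theta\omega)$, where $\chi(u)=\int_0^\infty e^{-iux}(1+x)^{-2}dx$. As $u\to0$,
$$1-\operatorname{Re}\chi(u)=|u|\int_0^\infty\frac{1-\cos y}{(|u|+y)^2}dy\sim\frac\pi2|u|,\qquad \operatorname{Im}\chi(u)=\mathcal O\Big(|u|\log\frac1{|u|}\Big).$$
So $|\chi(u)|^2=1-\pi|u|+o(|u|)$. Moreover $\chi\in L^2$, and $|\chi|$ is bounded away from one outside any neighbourhood of zero. Laplace's method gives
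$$A_\ell:=\frac1{2\pi}\int|\chi|^{2\ell}du\sim\frac1{\pi^2\ell}\qquad(\ell\to\infty).$$

A block without special layers has length at most $N/4$. These blocks therefore contribute at most
$$\frac1\theta\sum_{\ell\le N/4}e^{\gamma\ell/N}A_\ell\le\frac1\theta\Big(\frac{(1+o(1))\log N}{\pi^2}+\mathcal O(e^{\gamma/4})\Big).$$
As $e^{\gamma/4}\le\sqrt{\log N}$, this is the stated bound. $\square$

It remains to prove parts 2 and 3 of Theorem 2.1. Fix any schedule and run the additive cascade from $v^k_1=1$, $1\le k\le N$.

Put $\alpha^k_0=1$. Define a Markov chain $X_N\ge X_{N-1}\ge\dots\ge X_0$ on the non-negative integers, absorbed at $0$, by
$$\mathbf P(X_{k-1}=s\mid X_k=t)=\alpha^k_s\prod_{s<r<t}(1-\alpha^k_r),\qquad0\le s<t.$$
Let $p_{j,m}(t,s)=\mathbf P(X_j=s\mid X_m=t)$. Unrolling (1) gives
$$v^m_t=p_{0,m}(t,0)+\sum_{j=0}^{m-1}\sum_{s\ge1}p_{j,m}(t,s)z^{j+1}_s. \tag{8}$$

There is nothing to prove if $\Lambda^2\ge N\log^2N$. Otherwise fix any $V$ with
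$$\max(\Lambda^2,N)<V\le N\log^2N.$$
It suffices to prove the two lower bounds for $V$, since both exceed $N$ when $N$ is large. From now on let $\epsilon=(\log N)^{-3}$.

The next lemma says that the chain must spread out, yet cannot travel far into the past.

**LEMMA A.4** *There are integers $S<T$, with $T$ and $T/S$ arbitrarily large, such that the following hold with $q_{j,m}(t)=t\sum_{s>S}p_{j,m}(t,s)^2$.*

1. *$\sum_{j<m}q_{j,m}(t)\le V$ for all $m$ and all $t\le T$.*
2. *$\mathbf P(X_0\le S\mid X_m=t)\le1/20$ for all $m$ and all $t\in[\epsilon T/2,T]$.*
3. *$\mathbf P(X_{\lceil N/2\rceil}>\epsilon T\mid X_N=T)\ge9/10$.*

*Proof.* Take $S=n!$ and $T=(n+1)!$, and choose $\lambda$ with $\Lambda<\lambda<\sqrt V$.

Suppose that property 1 fails at $(m,t)$. Then $t>S$. By (8), conditionally on $z_1,\dots,z_S$, the variable $v^m_t$ is Gaussian with variance above $V/t$. Whatever its conditional mean, the event $|v^m_t|>\lambda b_t$ has conditional probability at least $n^{-\lambda^2/V+o(1)}$. This event is determined by $z_1,\dots,z_T$.

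These lower bounds are not summable. If property 1 failed for all large $n$, Lévy's conditional Borel–Cantelli lemma would give $\Lambda\ge\lambda$. So it holds for infinitely many $n$.

Next, $\mathbf P(|v^m_t|\le\lambda b_t)\to1$. Since $v^m_t$ is Gaussian, its mean and standard deviation are $\mathcal O(b_t)$. By (8) and Cauchy–Schwarz,
$$\mathbf P(X_0\le S\mid X_m=t)\le\mathbf Ev^m_t+\sqrt{S\operatorname{Var}v^m_t}=\mathcal O(\sqrt S\,b_t).$$
For $t\in[\epsilon T/2,T]$ this is $\mathcal O(\sqrt{\log n/(\epsilon n)})$, which proves property 2 for large $n$.

Finally, property 1 provides an index $j\le\lceil N/2\rceil$ with $q_{j,N}(T)\le2V/N$. Cauchy–Schwarz gives
$$\mathbf P(S<X_j\le\epsilon T\mid X_N=T)\le\sqrt{2\epsilon V/N}\le\sqrt{2/\log N}\le1/20.$$
Property 3 follows from this and property 2, since $X_{\lceil N/2\rceil}\ge X_j\ge X_0$. $\square$

Below, $T$ and $T/S$ are taken large in terms of $N$. For non-increasing rates, the spread of the chain is controlled by the current rates alone.

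**LEMMA A.5** *Let the rates be non-increasing in time, and let $t\in[\epsilon T/2,T]$ be an integer. Put $\tau_k=1/(t\alpha^k_t)\in(0,\infty]$ and $r_{j,m}^2=\sum_{j<k\le m}\tau_k^2$. Then $\sum_{j<m}1/r_{j,m}\le28V$ for every $m$.*

*Proof.* Let $J$ be the length of the jump from $X_k=x$. Then $\mathbf P(J>d)=\prod_{i=1}^d(1-\alpha^k_{x-i})$ for $d<x$, and this probability is zero for $d\ge x$. Since the rates are non-increasing, $J$ is stochastically non-decreasing in $x$.

The landing point $x-J$ is stochastically non-decreasing in $x$ as well, because a jump from $x+1$ either lands at $x$ or continues as a jump from $x$. Together these facts show that each transition operator preserves the class of non-decreasing 1-Lipschitz functions. In particular, the functions $g_k(x)=\mathbf E[X_j\mid X_k=x]$, $k\ge j$, are 1-Lipschitz.

Start the chain at $X_m=t$, and assume $r_{j,m}<\infty$. The variables $g_k(X_k)$, for $k=m,\dots,j$, form a martingale ending at $X_j$. Its increment at layer $k$ has variance at most $\mathbf EJ^2$. This jump is dominated by a geometric variable with mean $t\tau_k$, so $\mathbf EJ^2\le2t^2\tau_k^2$. Hence $\operatorname{Var}X_j\le2t^2r_{j,m}^2$.

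Note that $tr_{j,m}\ge1$. By Chebyshev's inequality and property 2, with probability at least $1/2$ the point $X_j$ exceeds $S$ and lies in a fixed set of at most $4\sqrt2\,tr_{j,m}+1\le7tr_{j,m}$ integers. Therefore $q_{j,m}(t)\ge1/(28r_{j,m})$. This also holds trivially when $r_{j,m}=\infty$. Now apply property 1. $\square$

**LEMMA A.6** *Let $\tau_1,\dots,\tau_n\in(0,\infty]$ and define $r_{j,m}$ as above. If $\sum_{j<m}1/r_{j,m}\le U$ for all $m\le n$, where $U>0$, then*
$$\sum_{k=1}^n\min(\tau_k,n/U)\ge\frac{n(\log^2n-4)}{8U}.$$

*Proof.* For $w>0$ let
$$\ell_m(w)=\#\{0\le j<m:r_{j,m}\le w\},\qquad h(w)=\frac1n\Big(1+\sum_k\min(1,\tau_k^2/w^2)\Big).$$
The hypothesis says that $\int_0^\infty\ell_m(w)w^{-2}dw\le U$.

Split $1,\dots,n$ into consecutive runs, ending a run as soon as its sum of $\tau_k^2$ exceeds $w^2$. There are at most $nh(w)$ runs. If $m$ is the $i$th element of a run and not its last, then $\ell_m(w)\ge i$. A run of length $L$ thus contributes at least $L^2/2$ to $\sum_m(\ell_m(w)+1)$. By Cauchy–Schwarz,
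$$\frac1n\sum_m(\ell_m(w)+1)\ge\frac1{2h(w)},\qquad\text{and so}\qquad\int_{1/U}^{n/U}\frac{dw}{w^2h(w)}\le4U.$$
Direct integration gives
$$\int_{1/U}^{n/U}h(w)\,dw\le\frac1U+\frac2n\sum_k\min(\tau_k,n/U).$$
The product of the last two integrals is at least $\big(\int_{1/U}^{n/U}dw/w\big)^2=\log^2n$. Rearranging proves the claim. $\square$

*Proof of Theorem 2.1, part 2.* Let $n=\lfloor\sqrt N\rfloor$, $U=28V$ and $\delta=n\log^2n/(20U)$. Since $V\ge N$, we have $\delta\le1$.

Suppose that the chain enters a block of $n$ layers at a point $x\in(\epsilon T,T]$. Put $t=\lceil x/(1+\delta)\rceil$, so that $t\in[\epsilon T/2,T]$ and $x-t\le\delta t$. Take the $\tau_k$ of Lemma A.5 at this $t$.

At times above $t$ the stopping probabilities in layer $k$ are at most $\alpha^k_t$. Until the chain reaches or passes $t$, its jumps therefore dominate independent geometric variables with means $t\min(\tau_k,n/U)$. These means are at least one for large $T$.

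By Lemmas A.5 and A.6, the sum of these variables over the block has mean $\mu\ge tn\log^2n/(10U)=2\delta t$. Its variance is at most $\mu tn/U$. By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $40/\log^2n\le1/2$. So with probability at least $1/2$ the chain leaves the block at a point no greater than $t$, and $t\le xe^{-\delta/2}$ for large $T$.

Start at $X_N=T$. The layers above $\lceil N/2\rceil$ contain at least $N/(3n)$ disjoint blocks of length $n$. Call a block successful if the chain enters it at or below $\epsilon T$, or if its position is multiplied there by at most $e^{-\delta/2}$.

Each block succeeds with conditional probability at least $1/2$. By comparison with a binomial variable, at least half of them succeed with probability at least $1/2$. This event intersects the event in property 3 of Lemma A.4. On the intersection,
$$\frac N{6n}\cdot\frac\delta2\le\log\frac1\epsilon=3\log\log N.$$
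Substituting the value of $\delta$ gives $V\ge\eta R_N$. $\square$

*Proof of Theorem 2.1, part 3.* Start at $X_N=T$ and let $Y_m=\log\max(X_m,\epsilon T)$. Extend $Y$ to all integers by its end values. It is non-decreasing, with total increase at most $D=3\log\log N$. Define
$$d_{m,\ell}=Y_m-Y_{m-\ell},\qquad\Psi(\ell)=\sum_{m\in\mathbf Z}\sqrt{\ell\,d_{m,\ell}}.$$
The function $\Psi$ is non-decreasing. We have $\sum_md_{m,\ell}\le\ell D$, with at most $N+\ell$ non-zero terms. Hence $\Psi(\ell)\le\ell\sqrt{2ND}$ for $\ell\le N$.

Let $L=\lfloor N/5\rfloor$ and $\psi(x)=\Psi(\lfloor x\rfloor)$. A change of variables gives
$$\sum_{\ell<L}\frac{\Psi(2\ell)-2\Psi(\ell)}{\ell(\ell+1)}\le\int_1^L\frac{\psi(2x)-2\psi(x)}{x^2}dx\le2\int_L^{2L}\frac{\psi(x)}{x^2}dx\le2\sqrt{ND}. \tag{9}$$
Write $d=d_{m,\ell}$ and $d'=d_{m+\ell,\ell}$. With $0/0=0$,
$$\Psi(2\ell)-2\Psi(\ell)=\sqrt\ell\sum_m\Big(\sqrt{2(d+d')}-\sqrt d-\sqrt{d'}\Big)\ge\sqrt\ell\sum_m\frac{(d-d')^2}{6(d+d')^{3/2}}. \tag{10}$$

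Now let $m$ be uniform on $\{N-L+1,\dots,N\}$ and independent of the chain. For $1\le\ell<L$ put $\bar q_\ell=\mathbf E\,q_{m-\ell,m}(X_m)$. By property 1, $\sum_\ell\bar q_\ell\le V$. By property 3, $X_{m-\ell}>\epsilon T>S$ with probability at least $9/10$, so $\bar q_\ell>0$. Set $w=1/(48\bar q_\ell)$. For large $T$ we have $w\epsilon T\ge\epsilon T/(48V)\ge1$.

Given $m$ and $X_N,\dots,X_m$, the value of $d'$ is fixed. The conditions $X_{m-\ell}>\epsilon T$ and $|d-d'|\le w$ then confine $X_{m-\ell}$ to at most $2wX_m+1\le3wX_m$ integers above $S$. By Cauchy–Schwarz and Jensen's inequality, these two conditions hold together with probability at most $\sqrt{3w\bar q_\ell}=1/4$.

Also $\mathbf E(d+d')\le2\ell D/L$. By Markov's inequality, with probability at least $9/10-1/4-1/4$ we have both $|d-d'|>w$ and $d+d'\le8\ell D/L$. Thus (10) gives
$$\mathbf E\big[\Psi(2\ell)-2\Psi(\ell)\big]\ge\eta\,N^{5/2}D^{-3/2}\ell^{-1}\bar q_\ell^{-2}.$$
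Inserting this into (9) yields $\sum_{\ell<L}\ell^{-3}\bar q_\ell^{-2}\le CD^2/N^2$ for an absolute constant $C$. By Hölder's inequality,
$$\log L\le\sum_{\ell<L}\frac1\ell\le\Big(\sum_{\ell<L}\ell^{-3}\bar q_\ell^{-2}\Big)^{1/3}\Big(\sum_{\ell<L}\bar q_\ell\Big)^{2/3}\le\Big(\frac{CD^2V^2}{N^2}\Big)^{1/3}.$$
Hence $V\ge\eta N\log^{3/2}N/\log\log N$. $\square$
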